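# A Short Proof of Dimension Insensitivity for the Sparsity-Inducing Stochastic Gradient-Free Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the sparsity-inducing stochastic gradient-free (SI-SGF) algorithm of Liu and Yang for convex stochastic zeroth-order optimization. Their main theorem gives a query complexity logarithmic in the dimension when some optimal solution has bounded 1-norm. The original argument uses a smoothed objective, the KKT system of a penalized projection, the sparsity of the iterates, and subexponential moment bounds. We give a short, self-contained proof that needs none of these. Each iteration is compared with an exact gradient step, and Hölder's inequality bounds the discrepancy. The algorithm and its parameters are unchanged, the constants are explicit, and the hypotheses are slightly weaker.

**Keywords:** stochastic optimization · zeroth-order method · high dimensionality · inexact projection

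## 1 Introduction

Zeroth-order methods minimize a function from its values alone, and their cost usually grows polynomially with the number of variables. This paper explains why one such method avoids that growth on the problem

$$
\min_{x\in\mathbb R^d}\ \{F(x):=\mathbb E[f(x,\xi)]\}. \tag{1}
$$

Here $d\ge3$, $\xi$ is a random vector, $f$ is measurable, $f(\cdot,\xi)$ is continuously differentiable for almost every $\xi$, and $F$ is finite and convex. We work under the five assumptions of Liu and Yang [7].

**Assumption 1.** Independent copies of $\xi$ can be sampled.

**Assumption 2.** An oracle evaluates $f(x,\xi)$ at any requested pair $(x,\xi)$.

**Assumption 3.** For some $\sigma>0$ and all $x$, we have $\mathbb E[\nabla f(x,\xi)]=\nabla F(x)$ and $\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2$.

**Assumption 4.** For some $L>0$ and almost every $\xi$, the map $\nabla f(\cdot,\xi)$ is $L$-Lipschitz in the Euclidean norm.

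**Assumption 5.** For a known $R\ge1$, some minimizer $x^*$ of $F$ satisfies $\|x^*\|_1\le R$.

As in [7], $x^*$ denotes such a minimizer. Assumption 4 gives, for almost every $\xi$ and all $x,y$, the Taylor bound

$$
|f(y,\xi)-f(x,\xi)-\langle\nabla f(x,\xi),y-x\rangle|\le\frac L2\|y-x\|^2. \tag{2}
$$

Taking expectations at $y=x-\nabla F(x)/L$ and using $F(y)\ge F(x^*)$, we obtain

$$
\|\nabla F(x)\|^2\le 2L\,[F(x)-F(x^*)]. \tag{3}
$$

The classical randomized methods for (1) have query bounds polynomial in $d$ [6, 8]. Polylogarithmic dependence was obtained in [1, 2, 10] for sparse or compressible gradients. Liu and Yang [7] removed these conditions on the gradient. By their main result, Theorem 1 of [7], SI-SGF reaches expected accuracy $\epsilon$ in $O(\epsilon^{-3}\ln d)$ queries when $L$, $R$ and $\sigma$ are fixed. We know of no later proof of that theorem.

This paper proves the theorem in full from two facts. The gradient estimator is accurate in the maximum norm, and the subroutine of SI-SGF is an approximate projection onto the $\ell_1$-ball. That ball has diameter $2R$ in the 1-norm, so Hölder's inequality controls the bias and the noise of the estimator together. What remains is the usual telescoping sum for gradient descent. Table 1 compares the two arguments. Ours also avoids two intermediate claims of [7] that fail as stated (Remark 2).

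**Table 1.** Ingredients of the two proofs.

| Task | Proof in [7] | This paper |
|---|---|---|
| Subroutine | KKT multipliers for a nonconvex penalized problem, then convex reformulations | One inner product, computed directly |
| Bias of the estimator | Smoothed objective and its properties | No separate argument |
| Noise of the estimator | Subexponential bounds, maximized over sparse supports | First moment of a maximum of sign sums |
| One iteration | Count and track the supports of the iterates | Compare with an exact gradient step |

The tools themselves are known. Combining the projection inequality with Hölder's inequality and a subgaussian maximum is the "slow rate" argument for the Lasso, as presented by Chatterjee [3]. Testing gradient errors against differences of feasible points follows d'Aspremont [4]. Maximum-norm bounds for zeroth-order estimators appear in Wang et al. [10] and, for the present estimator, in Shao and Albayrak [9], who study mirror descent on nonconvex problems. From [7] we retain the splitting of the estimator, the identity in (12), and the use of (3) to absorb gradient terms. Our contribution is Proposition 1 and the short route from it to the theorem. No result of these papers is assumed.

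### 1.1 Outline

Section 2 states the error bound for the gradient estimator. Section 3 describes the algorithm and the property of its subroutine that we need. The main theorem is proved in Section 4, and Section 5 concludes. Appendix A proves the two supporting statements.

### 1.2 Notations

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean norm, the 1-norm and the maximum norm. We set $B:=\{x\in\mathbb R^d:\|x\|_1\le R\}$ and $[K]:=\{1,\dots,K\}$. The entrywise positive and negative parts of $y$ are $y_+$ and $y_-$, so that $y=y_+-y_-$. A *random sign* is uniform on $\{-1,1\}$.

## 2 Gradient approximation via random signs

Fix $\delta>0$ and a batch size $M$. Draw copies $\xi^1,\dots,\xi^M$ of $\xi$ and uniform vectors $u^1,\dots,u^M\in\{-1,1\}^d$, all independent. SI-SGF estimates $\nabla F(x)$ by

$$
g^\delta(x):=\frac1M\sum_{m=1}^M\frac{f(x+\delta u^m,\xi^m)-f(x,\xi^m)}{\delta}\,u^m. \tag{4}
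$$

The following is the only probabilistic estimate in the paper.

**Lemma 1.** *Under Assumptions 3 and 4, every $x\in\mathbb R^d$ satisfies*

$$
\mathbb E\|g^\delta(x)-\nabla F(x)\|_\infty\le\frac{L\delta d}2+3\big(\sigma+\|\nabla F(x)\|\big)\sqrt{\frac{\ln d}M}.
$$

*Proof.* This is shown in Appendix A.1. ∎

## 3 The SI-SGF algorithm

We recall Algorithms 1 and 2 of [7], with the constant step size $\gamma>0$ and threshold $U>0$ that the main theorem prescribes.

> **Algorithm 1 (SI-SGF).** Fix a starting point $x^1\in B$. For $k=1,\dots,K$:
>
> **Step 1.** Compute $g^k:=g^\delta(x^k)$ by (4), with fresh samples.
>
> **Step 2.** Let $x^{k+1}$ be the output of Algorithm 2 on the input $x^k-\gamma g^k$.
>
> **Output:** $x^Y$, where $Y$ is uniform on $[K]$ and independent of the samples.

> **Algorithm 2 (subroutine).** The input is $y\in\mathbb R^d$.
>
> **Step 1.** Form $\tilde y=[y_+;y_-]\in\mathbb R^{2d}$ and sort its entries as $b_1\ge\dots\ge b_{2d}$.
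>
> **Step 2.** If $\sum_{j:\,b_j\ge U}b_j\le R$, obtain $\tilde v$ from $\tilde y$ by zeroing the entries below $U$.
>
> **Step 3.** Otherwise, set
> $$\tau_j:=\frac{R-b_1-\dots-b_j}{j},\qquad \rho:=\max\{j:\ b_j+\tau_j\ge U\},\qquad \tau:=\tau_\rho.$$
> Obtain $\tilde v$ from $\tilde y$ by adding $\tau$ to the $\rho$ largest entries and zeroing the rest.
>
> **Output:** $v\in\mathbb R^d$ with $v_i=\tilde v_i-\tilde v_{d+i}$.

Since $b_1+\tau_1=R$, the set defining $\rho$ can be empty only if $U>R$. This degenerate case is left unspecified in [7], and we let the subroutine return any fixed point of $B$ when it occurs.

Algorithm 2 is a thresholded variant of the sorting method for Euclidean projection onto $B$ [5]. A projection never increases the distance to a point of $B$. The next proposition says that this remains nearly true for Algorithm 2, even when the input is perturbed in the maximum norm.

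**Proposition 1.** *Let $v$ be the output of Algorithm 2 on the input $y$. Then $v\in B$, and for all $w\in\mathbb R^d$ and $z\in B$,*

$$
\|v-z\|^2\le\|w-z\|^2+4R\,\big(U+\|y-w\|_\infty\big).
$$

*Proof.* This is shown in Appendix A.2. ∎

## 4 Main complexity result for the SI-SGF

For arbitrary $\theta,\varpi>0$, the parameters prescribed in [7, Eq. (11)] are

$$
\gamma=\frac1{50L},\qquad U=\frac2{K\varpi},\qquad 0<\delta\le\frac\theta{Kd},\qquad M=\left\lceil\frac{50K^2\varpi\max\{1,\sigma^2\}}{L^2}\ln d\right\rceil. \tag{5}
$$

There $U$ is written as the product of $a=1/(100L)$ and $\lambda=200L/(K\varpi)$.

**Theorem 1.** *Under Assumptions 1–5, run Algorithm 1 with the parameters (5) and $K\ge L^2R$. Then*

$$
\mathbb E[F(x^Y)-F(x^*)]\le\frac{50L\|x^1-x^*\|^2}K+\frac{LR}K\left(2\theta+\frac2{\sqrt\varpi}+\frac{404}\varpi\right). \tag{6}
$$

*Proof.* Write
$$
D_k=\|x^k-x^*\|^2,\qquad \Delta_k=F(x^k)-F(x^*),\qquad G_k=\|\nabla F(x^k)\|.
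$$
These quantities are bounded because the iterates lie in $B$. Let $e^k=g^k-\nabla F(x^k)$, and let $\mathbb E_k$ denote expectation given $x^k$.

Apply Proposition 1 with $y=x^k-\gamma g^k$, $z=x^*$, and the exact gradient step $w=x^k-\gamma\nabla F(x^k)$. Convexity gives $\langle\nabla F(x^k),x^k-x^*\rangle\ge\Delta_k$, so expanding $\|w-x^*\|^2$ yields

$$
D_{k+1}\le D_k-2\gamma\Delta_k+\gamma^2G_k^2+4RU+4R\gamma\|e^k\|_\infty. \tag{7}
$$

By (5), $\max\{1,\sigma\}\sqrt{(\ln d)/M}\le L/(6K\sqrt\varpi)$. Lemma 1 therefore gives

$$
4R\,\mathbb E_k\|e^k\|_\infty\le\frac{2LR}K\left(\theta+\frac{1+G_k}{\sqrt\varpi}\right)\le\frac{G_k^2}{4L}+\frac{LR}K\left(2\theta+\frac2{\sqrt\varpi}+\frac4\varpi\right). \tag{8}
$$

The second inequality uses $\frac{2LRG_k}{K\sqrt\varpi}\le\frac{G_k^2}{4L}+\frac{4L^3R^2}{K^2\varpi}$ and $L^2R\le K$.

Divide (7) by $\gamma$, apply $\mathbb E_k$, and insert (8). We have $4RU/\gamma=400LR/(K\varpi)$, and (3) gives $(\gamma+\frac1{4L})G_k^2\le\frac{1}{2L}G_k^2\le\Delta_k$. Hence

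$$
\Delta_k\le 50L\,(D_k-\mathbb E_kD_{k+1})+\frac{LR}K\left(2\theta+\frac2{\sqrt\varpi}+\frac{404}\varpi\right).
$$

Take expectations and average over $k\in[K]$. The first term on the right telescopes, and (6) follows. ∎

**Remark 1.** We record three consequences.

- *Theorem 1 of [7] follows at full strength.* Since $2\theta\le\varpi^{-1}+\varpi\theta^2$ and $2\varpi^{-1/2}\le1+\varpi^{-1}$, the bound (6) implies
$$
\mathbb E[F(x^Y)-F(x^*)]\le\frac{C_1L\|x^1-x^*\|^2}K+\frac{C_1LR}K\,(1+\varpi^{-1}+\varpi\theta^2) \tag{9}
$$
with $C_1=406$. The statement in [7] is (9) with the further nonnegative term $\frac{C_1L}{K^2}\big(\frac{\theta^2}d+\frac{\varpi^{-1}}{\ln d}\big)$ on the right. It also assumes that $K\ge30L^2R$ and that $x^1$ has at most $2R/U$ nonzero entries.

- *Query complexity.* Let $\theta=\varpi=1$ and $0<\epsilon\le\min\{L,1/L\}$. Then $K=\lceil408L(D_1+R)/\epsilon\rceil$ is admissible and gives expected error at most $\epsilon$. The number of oracle calls is
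$$
2KM=O\!\left(\frac{(D_1+R)^3L\max\{1,\sigma^2\}\ln d}{\epsilon^3}\right).
$$

- *Thresholding is not needed for the rate.* The Euclidean projection $v$ of $y$ onto $B$ satisfies $\langle y-v,z-v\rangle\le0$ for all $z\in B$. This is (10) below with $U=0$. Hence (6) also holds with exact projection in place of Algorithm 2, and $404$ can then be replaced by $4$.

**Remark 2.** Two intermediate claims of [7] have counterexamples. Neither claim is used here.

- Proposition 1(b) of [7] describes $v$ as the solution of a penalized projection problem with no penalty on the support of $v$. Its proof asserts that $\tau<0$. For $y=(1,1,0)$, $R=3/2$ and $U=1$, however, we get $\rho=1$, $\tau=1/2$ and $v=(3/2,0,0)$. The point $(1,0,0)$ is strictly better in that problem. For this reason Appendix A.2 allows both signs of $\tau$.

- Equation (19) of [7] uses $\mathbb E\langle g^\delta(x),x^*-x\rangle\le\langle\nabla F^\delta(x),x^*-x\rangle$, where $F^\delta(x)=\mathbb E F(x+\delta u^1)$. Take $f(x,\xi)=\max\{x_1,0\}^2$, $x=0$ and $x^*=(-1,0,\dots,0)$. The left side is $-\delta/2$ and the right side is $-\delta$.

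## 5 Concluding remarks

The main theorem of Liu and Yang follows from the standard analysis of gradient descent once the errors are measured in the maximum norm. The dimension enters the query count only through a maximum of $d$ sums of random signs. The proof uses the bounded 1-norm of the iterates and never their sparsity. The separate strongly convex result of [7] has other hypotheses and parameters and is not treated here.

## Appendix A. Technical proofs

### A.1 Proof of Lemma 1

Let $h^m=\nabla f(x,\xi^m)$. By (2) and $\|u^m\|^2=d$, the $m$-th difference quotient in (4) is within $L\delta d/2$ of $\langle h^m,u^m\rangle$. Since $(u_i^m)^2=1$, it follows that

$$
\|g^\delta(x)-\nabla F(x)\|_\infty\le\frac{L\delta d}2+\Big\|\frac1M\sum_{m=1}^Mh^m-\nabla F(x)\Big\|+\max_{i\in[d]}|Z_i|,
$$

where $Z_i:=\frac1M\sum_{m}\sum_{j\ne i}h_j^mu_j^mu_i^m$. By Assumption 3 and independence, the middle term has mean at most $\sigma/\sqrt M$.

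For the last term, condition on $\xi^1,\dots,\xi^M$, write $\mathbb E_u$ for the remaining expectation, and put $V=M^{-2}\sum_m\|h^m\|^2$. For fixed $i$, the products $u_j^mu_i^m$ with $m\in[M]$ and $j\ne i$ are independent random signs. Thus $\cosh s\le e^{s^2/2}$ gives $\mathbb E_ue^{\pm tZ_i}\le e^{t^2V/2}$. By Jensen's inequality,

$$
\mathbb E_u\max_i|Z_i|\le\inf_{t>0}\frac1t\ln\sum_{i=1}^d\mathbb E_u\big(e^{tZ_i}+e^{-tZ_i}\big)\le\inf_{t>0}\Big(\frac{\ln 2d}t+\frac{tV}2\Big)=\sqrt{2V\ln2d}\le2\sqrt{V\ln d}.
$$

Assumption 3 gives $\mathbb EV\le(\sigma^2+\|\nabla F(x)\|^2)/M$, so $\mathbb E\sqrt V\le(\sigma+\|\nabla F(x)\|)/\sqrt M$. Adding the three terms and using $\ln d\ge1$ proves the lemma. ∎

### A.2 Proof of Proposition 1

In the degenerate case we have $v\in B$ and $U>R$, so $\|v-z\|^2\le4R^2\le4RU$. In the other cases we show that $v\in B$ and

$$
\langle y-v,\,z-v\rangle\le2RU. \tag{10}
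$$

This suffices, because $\|z-v\|_1\le2R$ and Hölder's inequality then give

$$
\begin{aligned}
\|v-z\|^2-\|w-z\|^2&=2\langle y-v,z-v\rangle+2\langle w-y,z-v\rangle-\|w-v\|^2\\
&\le4RU+4R\|y-w\|_\infty.
\end{aligned}
$$

To prove (10), note that its left side is at most $R\|y-v\|_\infty-\langle y-v,v\rangle$. Note also that the positive entries of $\tilde y$ are exactly the nonzero magnitudes $|y_i|$.

*Case (i): Step 2 applies.* Then $v_i=y_i$ if $|y_i|\ge U$, and $v_i=0$ otherwise. So $v\in B$, $\|y-v\|_\infty\le U$ and $\langle y-v,v\rangle=0$, which gives (10).

*Case (ii): Step 3 applies.* The entries $b_j\ge U$ sum to more than $R$. If $\tau\ge0$, then $b_1+\dots+b_\rho\le R$, so one of those entries has index greater than $\rho$. Therefore

$$
\tau<0\qquad\text{or}\qquad b_{\rho+1}\ge U. \tag{11}
$$

Since $b_\rho+\tau\ge U$, either alternative gives $b_\rho\ge U>0$, and in particular $\rho\le d$. So $v$ arises from $y$ by adding $\tau$ to the $\rho$ largest magnitudes, which stay positive, keeping their signs, and zeroing the other coordinates. Hence

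$$
\|v\|_1=R,\qquad\langle y-v,v\rangle=-\tau R,\qquad\|y-v\|_\infty=\max\{|\tau|,b_{\rho+1}\}.
$$

The left side of (10) is thus at most $R\max\{|\tau|+\tau,\ b_{\rho+1}+\tau\}$. The definition of $\tau_j$ and the maximality of $\rho$ give

$$
b_{\rho+1}+\tau=\frac{\rho+1}\rho\,(b_{\rho+1}+\tau_{\rho+1})<\frac{\rho+1}\rho\,U\le2U. \tag{12}
$$

Together, (11) and (12) imply $\tau<U$, so $|\tau|+\tau<2U$ as well. This proves (10). ∎

## References

1. K. Balasubramanian and S. Ghadimi. Zeroth-order nonconvex stochastic optimization: handling constraints, high-dimensionality and saddle-points. arXiv:1809.06474, 2018.
2. H. Cai, D. McKenzie, W. Yin, and Z. Zhang. Zeroth-order regularized optimization (ZORO): approximately sparse gradients and adaptive sampling. arXiv:2003.13001, 2020.
3. S. Chatterjee. Assumptionless consistency of the Lasso. arXiv:1303.5817, 2013.
4. A. d'Aspremont. Smooth optimization with approximate gradient. *SIAM Journal on Optimization*, 19(3):1171–1183, 2008.
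5. J. Duchi, S. Shalev-Shwartz, Y. Singer, and T. Chandra. Efficient projections onto the $\ell_1$-ball for learning in high dimensions. In *Proceedings of ICML*, 2008.
6. S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.
7. H. Liu and Y. Yang. A dimension-insensitive algorithm for stochastic zeroth-order optimization. arXiv:2104.11283, 2021.
8. Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17(2):527–566, 2017.
9. W. Shao and S. Albayrak. Adaptive zeroth-order optimisation of nonconvex composite objectives. arXiv:2208.04579, 2022.
10. Y. Wang, S. Du, S. Balakrishnan, and A. Singh. Stochastic zeroth-order optimization in high dimensions. In *Proceedings of AISTATS*, pages 1356–1365, 2018.
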